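\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ccdot}{\,\cdot\,}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hel}{Hel}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title[Entropy in place of the mixing time]{Entropy in place of the
mixing time: coupling reversible chains and Gibbs samplers under
relative error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

How much of the time can a Markov chain and an approximation to it be
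kept in the same state? In the coupling of Johndrow and Mattingly
\cite{JM}, the chains separate at rate $\epsilon$ and need about one
mixing time $\tau$ to rejoin, so they are apart for a fraction of order
$\epsilon\tau$ of the time. This says nothing about a slowly mixing
sampler unless the approximation is extraordinarily accurate.

We show that the mixing time can be replaced by an entropy, provided
the chain is built from reversible updates and the approximation keeps
that structure with a uniformly small \emph{relative} error. In the
simplest case, two reversible chains on a finite set $\X$ whose
conductances agree up to factors $e^{\pm\epsilon}$ have a stationary
coupling with
\begin{align}\label{eq:headline}
  \PP(X_k\neq X_k^\epsilon)\leq C\epsilon\,(1+\log|\X|)
  \qquad\text{for all }k,
\end{align}
where $C$ is an absolute constant. This holds however slowly the chains
mix, and the logarithm cannot be improved. We also prove versions on
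Polish spaces, from arbitrary initial conditions under an upper bound on
transition densities, and for systematic scan Gibbs samplers at the cost
of a factor equal to the length of the scan. In general the couplings
must look into the future. We give an example in which
\eqref{eq:headline} tends to zero while every Markovian coupling
disagrees almost all of the time. Our couplings come from duality, and
we give no efficient way to simulate them.

Bounds of order $\epsilon\tau$ are the standard output of perturbation
theory; see \cite{Mit,RS} and the survey \cite{RSQ}, which points to
cancellation between one-step errors and to multimodal targets as weak
spots of that theory. The smallest disagreement probability of a
stationary coupling is Ornstein's $\bar d$-distance \cite{Orn}. The
closest earlier estimate we know is Marton's transportation inequality
\cite{Mar}. Applied to blocks of length $\tau$, it gives the order
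$\epsilon\sqrt\tau$ for a relative error $\epsilon$. Thus
\eqref{eq:headline} is an improvement once $\tau\gg\log^2|\X|$, while
Marton's bound can be better for very rapidly mixing chains. Square-root
bounds for the invariant measures of Gibbs samplers are proved in
\cite{LLS,LSZ} under spatial mixing or related conditions. For invariant
measures alone, it is known that relative errors can be handled without
mixing \cite{OC}. Ellis \cite{Ell} showed that Markov couplings need not
attain $\bar d$, and \cite{OMN} computes the best Markovian one.
Couplings that postpone the first disagreement are studied in
\cite{EKRR,Vol}.

We borrow the device of bounding squared Hellinger-type distances by
entropy increments, and pairing them with an $L^2$ norm, from the
quantitative entropy method of Benjamini, Duminil-Copin, Kozma and Yadin
\cite{BDKY}. The dissipation inequality \eqref{eq:dissipation} is a
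variant of one due to Miclo \cite{Mic}. Estimate \eqref{eq:sweep1} is an
entropic relative of the decay of $\P^{n+1}-\P^n$ for products of
projections \cite{DD}. What we add is to condition the error on the past
and on the future at once. Its first order effect then cancels, and what
remains is paid for by entropy.

Section~\ref{sec:basic} describes the samplers and two entropy bounds,
which are proved in the Appendix. Section~\ref{sec:nearby} introduces
the approximation and states the main results, and
Section~\ref{sec:proof} proves them. Section~\ref{sec:sharp} contains
the lower bounds. Section~\ref{sec:mcmc} checks the assumptions for some
common algorithms, including the Gaussian process sampler of \cite{JM}.

\section{Basic entropy statements}\label{sec:basic}

Let $\X$ and $\W$ be Polish spaces and $\mu$ a probability measure on
$\X$. All functions and kernels are Borel, and $C$ denotes an absolute
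constant. We write $|f|_\infty$ for the supremum norm,
$\|\ccdot\|_1=2\|\ccdot\|_{TV}$, $\KL(\eta|\zeta)$ for relative entropy,
and $\Hel(\eta,\zeta)^2=\int(\sqrt{d\eta}-\sqrt{d\zeta})^2$. Recall that
$\Hel^2$ is jointly convex, decreases on passing to marginals, and is at
most $\min(2,\KL)$.

\begin{assumption}\label{a:moves}
The kernel $\P=P_0P_1\cdots P_{d-1}$ is a product of $d\geq1$ moves
$P_i=K_iK_i^*$, where $K_i$ is a Markov kernel from $\X$ to $\W$,
$K_i^*$ is a Markov kernel from $\W$ to $\X$, and
\begin{align*}
  \mu(du)K_i(u,dw)=(\mu K_i)(dw)K_i^*(w,du)\,.
\end{align*}
\end{assumption}

A move draws an auxiliary variable and then redraws the state from its
conditional law. A Gibbs update is a move, with $w$ the coordinates held
fixed. Two steps of any reversible kernel $Q$ form a move, with
$K=K^*=Q$. The measure $\mu$ is invariant for $\P$, but $\P$ need not be
reversible when $d>1$.

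Extend the index $i$ periodically and let $U_0,W_0,U_1,W_1,\dots$ be the
process with $W_t\sim K_t(U_t,\ccdot)$ and
$U_{t+1}\sim K_t^*(W_t,\ccdot)$. Then $X_j=U_{jd}$ is the Markov chain
with kernel $\P$. The full record of sweep number $j$ is
\begin{align*}
  Z_j=(W_{jd},U_{jd+1},\dots,W_{jd+d-1},U_{jd+d})\,,
\end{align*}
whose last entry is $X_{j+1}$.

We measure the entropy of the chain in one of two ways. In stationarity
we use the mutual information between $X_0$ and $X_m$,
\begin{align*}
  I_m=\int\KL\big(\P^m(x,\ccdot)\,|\,\mu\big)\,\mu(dx)\,.
\end{align*}
On a countable space, $I_0$ is the Shannon entropy
$H(\mu)=-\sum_x\mu(x)\log\mu(x)\leq\log|\X|$. For arbitrary initial
conditions we use the following.

\begin{assumption}\label{a:spread}
There are an integer $m\geq0$, a number $\ell\geq0$ and a Markov kernel
$A$ such that
\begin{align*}
  \P^m(x,\ccdot)\geq\tfrac12A(x,\ccdot)\quad\text{and}\quad
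  A(x,\ccdot)\leq e^\ell\mu\qquad\text{for all }x\in\X\,.
\end{align*}
\end{assumption}

This is not a mixing condition. On a finite space with
$\mu_{\min}=\min_x\mu(x)>0$ it always holds, even for reducible chains,
with $m=0$ and $\ell=\log(1/\mu_{\min})$. It holds with $m=1$ whenever
the transition density with respect to $\mu$ is at most $e^\ell$. It is
also implied by the Doeblin condition
$\|\P(x,\ccdot)-\P(y,\ccdot)\|_{TV}\leq1-a$ of \cite{JM}: take
$m=\lceil1/a\rceil$, $\ell=\log2$, and $A(x,\ccdot)$ proportional to
$\P^m(x,\ccdot)\wedge\mu$.

Two quantities will appear in the proofs. The first looks to the past,
and measures how far a law $\eta$ is from being balanced under a move.
Set
\begin{align*}
  \alpha_i(\eta)&=\Hel\big(\eta(du)K_i(u,dw)\,,\,
     (\eta K_i)(dw)K_i^*(w,du)\big)^2,\\
  a(\eta)&=\sum_{i=0}^{d-1}\alpha_i(\eta P_0\cdots P_{i-1})\,,\qquad
  a_k(x)=a\big(\P^k(x,\ccdot)\big)\,.
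\end{align*}
The second looks to the future, and measures how much one sweep changes
the forecast of a later state. Let $M^N_t$ be the conditional law of
$X_N$ given the process up to $U_t$, and $M^N_{t+1/2}$ its conditional
law given the process up to $W_t$. Set
\begin{align*}
  b_l(x)=\E_x\sum_{t=0}^{d-1}\big\|M^{l+1}_{t+1}-M^{l+1}_{t+1/2}\big\|_1^2\,.
\end{align*}
We say that an initial law $\nu$ \emph{has budget} $L$ if
\begin{align}\label{eq:budget}
  \sum_{k\geq0}\nu\P^ja_k\leq L\quad\text{and}\quad
  \sum_{k+l=j}\nu\P^kb_l\leq L\qquad\text{for all }j\geq0\,.
\end{align}

\begin{proposition}\label{prop:budget}
Let Assumption~\ref{a:moves} hold.
\begin{enumerate}
\item[(i)] If Assumption~\ref{a:spread} holds, even with $\frac14$ in
place of $\frac12$, then every initial law has budget $16md+2\ell$.
\item[(ii)] For every $m\geq0$, the law $\mu$ has budget $4md+2I_m$.
\end{enumerate}
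\end{proposition}

The proof is in Appendix~\ref{sec:app}.

\section{A nearby sampler}\label{sec:nearby}

The approximation reweights the joint law behind each move, in such a
way that all the moves still share one invariant measure.

\begin{assumption}\label{a:relative}
There are functions $r_i\colon\X\times\W\to[e^{-\epsilon},e^\epsilon]$
such that $\rho(u)=\int r_i(u,w)K_i(u,dw)$ does not depend on $i$. With
$\sigma_i(w)=\int r_i(u,w)K_i^*(w,du)$, the approximating sampler uses
the kernels
\begin{align}\label{eq:tilt}
  K_i^\epsilon(u,dw)=\frac{r_i(u,w)}{\rho(u)}K_i(u,dw)\,,\qquad
  K_i^{*\epsilon}(w,du)=\frac{r_i(u,w)}{\sigma_i(w)}K_i^*(w,du)\,.
\end{align}
\end{assumption}

These kernels satisfy Assumption~\ref{a:moves} for the measure
$\mu_\epsilon\propto\rho\mu$. We write $\P_\epsilon$, $X^\epsilon_j$ and
$Z_j^\epsilon$ for the corresponding objects. The example to keep in
mind is a Gibbs sampler whose log target density is evaluated with a
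deterministic error of at most $\epsilon$. It is immediate that $\mu$
and $\mu_\epsilon$ are close. The content of the next two theorems is
that the trajectories are close as well.

\begin{theorem}\label{thm:start}
Let Assumptions~\ref{a:moves}, \ref{a:spread} and \ref{a:relative} hold.
For every initial law $\nu$ and every $n\geq1$ there is a coupling,
which may depend on $n$, of the two samplers started from $\nu$ such
that
\begin{align*}
  \frac1n\sum_{j=0}^{n-1}\PP(Z_j\neq Z_j^\epsilon)
  \leq C\epsilon d\,(1+md+\ell)\,.
\end{align*}
\end{theorem}

For $d=1$ under the Doeblin condition, this recovers the order
$\epsilon/a$ found in \cite{JM}. In stationarity
Assumption~\ref{a:spread} is not needed, and a single coupling serves
for all times.

\begin{theorem}\label{thm:stat}
Let Assumptions~\ref{a:moves} and \ref{a:relative} hold, and let
$m\geq0$. The stationary sequences $(Z_j)$ and $(Z_j^\epsilon)$
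associated with $\mu$ and $\mu_\epsilon$ have a stationary coupling such
that
\begin{align*}
  \PP(Z_j\neq Z_j^\epsilon)\leq C\epsilon d\,(1+md+I_m)
  \qquad\text{for all }j\,.
\end{align*}
On a countable space, the choice $m=0$ gives $C\epsilon d(1+H(\mu))$.
\end{theorem}

\begin{corollary}\label{cor:rev}
Let $c$ and $c_\epsilon$ be symmetric nonnegative conductances on a
finite set $\X$, with positive row sums and with
$e^{-\epsilon}c\leq c_\epsilon\leq e^\epsilon c$ on all pairs, loops
included. Let $X$ and $X^\epsilon$ be the chains with kernels
$Q(x,y)\propto c(x,y)$ and $Q_\epsilon(x,y)\propto c_\epsilon(x,y)$, and
let $\mu$ and $\mu_\epsilon$ be the normalized row sums. Started from
$\mu$ and $\mu_\epsilon$, the chains have a stationary coupling with
\begin{align*}
  \PP(X_k\neq X_k^\epsilon)\leq C\epsilon\,(1+H(\mu))\,.
\end{align*}
Started from any common state, they have for each $n$ a coupling with
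\begin{align*}
  \frac1n\sum_{k=1}^n\PP(X_k\neq X_k^\epsilon)
  \leq C\epsilon\,\big(1+\log(1/\mu_{\min})\big)\,.
\end{align*}
\end{corollary}

\begin{proof}
Take $d=1$, $K=K^*=Q$, and $r=c_\epsilon/c$, with $r=1$ where $c=0$.
Both kernels in \eqref{eq:tilt} equal $Q_\epsilon$, and each $Z_j$
records two consecutive steps. Apply the two theorems. The stationary
coupling is invariant under shifts by two steps, so we average it with
its shift by one step.
\end{proof}

\begin{remark}
Write $\delta$ for the bound in Theorem~\ref{thm:stat}. The joint laws
of the two stationary chains at any $p$ times differ by at most
$p\delta$ in total variation, whatever the gaps between those times.
For every $n$, the coupled time averages of a bounded $f$ differ by at
most $2|f|_\infty\delta$ in $L^1$.
\end{remark}

\begin{remark}
Suppose also that $\X$ is finite and that $\P$ is irreducible and
aperiodic. Then from any two initial laws there is a coupling with
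\begin{align*}
  \lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\one_{\{X_k\neq X_k^\epsilon\}}
  \leq C\epsilon d\,(1+H(\mu))\qquad\text{almost surely.}
\end{align*}
Indeed, both stationary chains are ergodic, so almost every ergodic
component of their stationary coupling is again a coupling. Choose one
whose disagreement probability is at most the average. Then attach to
each stationary chain a copy with the desired initial law that
eventually coincides with it.
\end{remark}

\section{Looking at the error from both sides}\label{sec:proof}

Here is the picture behind the proof. An error made at time $j$ can be
absorbed by altering the path after time $j$, which is what a Markovian
coupling does. When the error is symmetric, it can equally be absorbed
by altering the path before time $j$, and one pays only for the shorter
repair. For the lazy walk on a long cycle, each repair lasts longer than
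$s$ with probability about $s^{-1/2}$, so the shorter one does with
probability about $1/s$. Summing over $s$ gives a logarithm. We carry
out this idea on the dual side, where no repair has to be constructed.

Throughout this section Assumptions~\ref{a:moves} and \ref{a:relative}
hold and $\epsilon\leq\frac18$. For $\theta\in[0,1]$ put
$r_i^\theta=1-\theta+\theta r_i$. These functions satisfy
Assumption~\ref{a:relative}, with $\rho^\theta=1-\theta+\theta\rho$ and
$\sigma_i^\theta=1-\theta+\theta\sigma_i$. They define the
\emph{$\theta$-sampler}, with kernel $\P_{(\theta)}$, invariant measure
$\mu_{(\theta)}\propto\rho^\theta\mu$ and expectation $\E^\theta$. The
values $\theta=0$ and $\theta=1$ give the two samplers we wish to
compare. The functions
\begin{align*}
  h_i=\partial_\theta\log r_i^\theta\,,\qquad
  g=\partial_\theta\log\rho^\theta\,,\qquad
  \kappa_i=\partial_\theta\log\sigma_i^\theta
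\end{align*}
are bounded in absolute value by
$e^\epsilon(e^\epsilon-1)\leq2\epsilon$. The score of move $t$, that is,
the $\theta$-derivative of its log likelihood, is
\begin{align}\label{eq:score}
  s_t&=q_t(U_t,W_t,U_{t+1})-g(U_t)\,,\\
  q_t(u,w,v)&=h_t(u,w)+h_t(v,w)-\kappa_t(w)\,.\notag
\end{align}
We use three features of this formula. The function $q_t$ is symmetric
in $u$ and $v$, with $|q_t|_\infty\leq6\epsilon$. The function $g$ does
not depend on $t$. Finally, $s_t$ has conditional mean zero under
$\E^\theta$ given the process up to $U_t$, because the kernels have mass
one for every $\theta$. Let $S_j=\sum_{t=jd}^{jd+d-1}s_t$ be the score
of sweep $j$.

Call $F(z_0,\dots,z_{n-1})$ \emph{Lipschitz} if changing one argument
changes $F$ by at most one. Both main theorems follow from the next
estimate.

\begin{theorem}\label{thm:cov}
Suppose that $\nu$ has budget $L$ for the $\theta$-sampler. Then for
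every $n$ and every Lipschitz $F$,
\begin{align*}
  \Big|\E^\theta_\nu\Big[F(Z_0,\dots,Z_{n-1})\sum_{j=0}^{n-1}S_j\Big]\Big|
  \leq\epsilon dn\,(8+672L)\,.
\end{align*}
\end{theorem}

We prove it in Sections~\ref{sec:sweep} and \ref{sec:window}.

\subsection{From the estimate to a coupling}

We use Kantorovich duality \cite[Theorem~1.3]{Vil}. On a Polish space
with a lower semicontinuous cost $D\geq0$, the minimal expected cost of
a coupling of $Z$ and $Z^\epsilon$ is attained. It equals the supremum
of $\E f(Z)+\E f'(Z^\epsilon)$ over bounded continuous $f,f'$ with
$f(z)+f'(z')\leq D(z,z')$. Let $D$ be the Hamming distance and put
$F(z)=\inf_{z'}(D(z,z')-f'(z'))$. Then $F$ is Lipschitz and
$f\leq F\leq-f'$. It is Borel, since it is an infimum of continuous
functions, indexed by the set of altered coordinates and their new
values. Hence
\begin{align}\label{eq:dual}
  \min_{\text{couplings}}\sum_{j=0}^{n-1}\PP(Z_j\neq Z_j^\epsilon)
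  =\sup_{F\text{ Lipschitz}}\big(\E F(Z)-\E F(Z^\epsilon)\big)\,.
\end{align}
We also note that \eqref{eq:tilt} gives
\begin{align}\label{eq:compare}
  e^{-4\epsilon dm}\P^m\leq\P_{(\theta)}^m\leq e^{4\epsilon dm}\P^m\,,\qquad
  e^{-2\epsilon}\mu\leq\mu_{(\theta)}\leq e^{2\epsilon}\mu\,.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:start}]
We may assume $\epsilon d(1+md+\ell)\leq\frac18$, since otherwise any
coupling will do. By \eqref{eq:compare},
$\P_{(\theta)}^m\geq\frac14A$ and
$A(x,\ccdot)\leq e^{\ell+1}\mu_{(\theta)}$. By
Proposition~\ref{prop:budget}(i), $\nu$ has budget $L=16md+2\ell+2$ for
every $\theta$-sampler. The law of the first $n$ sweeps has a density
with respect to its law at $\theta=0$ which is smooth in $\theta$ with
bounded derivatives. Therefore
\begin{align*}
  \frac{d}{d\theta}\E^\theta_\nu F=\E_\nu^\theta\Big[F\sum_{j<n}S_j\Big]\,.
\end{align*}
Apply Theorem~\ref{thm:cov}, integrate over $\theta\in[0,1]$, and use
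\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Again we may assume $\epsilon d(1+md+I_m)\leq\frac18$. Start the
$\theta$-sampler from $\mu_{(\theta)}$, and let $f_\theta$ be the
density of $(X_0,X_m)$ with respect to $\mu\otimes\mu$. By
\eqref{eq:compare}, $f_\theta\leq3f_0$. Mutual information is at most
the relative entropy with respect to any product measure. So the mutual
information of $(X_0,X_m)$ for the $\theta$-sampler is at most
\begin{align*}
  \int f_\theta\log f_\theta\leq\int3f_0\log^+(3f_0)
  \leq3\big(I_m+e^{-1}+\log3\big)\leq3I_m+5\,.
\end{align*}
By Proposition~\ref{prop:budget}(ii), $\mu_{(\theta)}$ has budget
$4md+6I_m+10$ for the $\theta$-sampler. The initial law now contributes
the extra score $g(X_0)-\mu_{(\theta)}g$. It has mean zero and is
bounded by $4\epsilon$, so it adds at most $4\epsilon n$ to the
derivative of the mean of a Lipschitz $F$. As before, we obtain for each
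$n$ a coupling of $n$ stationary sweeps whose average disagreement
probability is at most $\delta=C\epsilon d(1+md+I_m)$.

Extend this to a coupling of the two-sided stationary sequences, and
average its shifts by $0,\dots,n-1$. The averages have fixed marginals,
so they form a tight family. Any weak limit point as $n\to\infty$ is a
stationary coupling. The set $\{z_0\neq z_0'\}$ is open, so its limiting
probability is at most $\delta$.
\end{proof}

\subsection{Analysis of one sweep}\label{sec:sweep}

For the rest of Section~\ref{sec:proof}, $\theta$ is fixed and dropped
from the notation. All kernels, expectations and the functions $a_k$,
$b_l$ refer to the $\theta$-sampler. For probability measures
$\eta,\zeta$ and bounded $\Phi$,
\begin{align}
  |\eta\Phi-\zeta\Phi|&\leq2\Hel(\eta,\zeta)\,\zeta(\Phi^2)^{1/2}
     +\Hel(\eta,\zeta)^2|\Phi|_\infty\,,\label{eq:H1}\\
  \eta(\Phi^2)^{1/2}&\leq\zeta(\Phi^2)^{1/2}
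     +\Hel(\eta,\zeta)|\Phi|_\infty\,.\label{eq:H2}
\end{align}
The first follows from the Cauchy--Schwarz inequality and the identity
$x^2-y^2=2y(x-y)+(x-y)^2$, applied to the square roots of the densities.
The second is the triangle inequality in $L^2$.

Fix a law $\eta$ for $U_0$ and a function $\psi$ with
$|\psi|_\infty\leq1$. Let $\eta_t$ be the law of $U_t$. Put
$\psi_d=\psi$ and, for $0\leq t<d$,
\begin{gather*}
  \psi_{t+1/2}=K_t^*\psi_{t+1}\,,\qquad\psi_t=K_t\psi_{t+1/2}\,,\\
  \alpha_t=\alpha_t(\eta_t)\,,\qquad
  \beta_t=\E_\eta\big(\psi_{t+1}(U_{t+1})-\psi_{t+1/2}(W_t)\big)^2\,.
\end{gather*}
Thus $\psi_0=\P\psi$. Let $\mathcal{E}=\sum_{t<d}(\alpha_t+\beta_t)$.
The point of the next lemma is that $\mathcal{E}$ appears without a
square root.

\begin{lemma}\label{lem:sweep}
With this notation,
\begin{align}
  |\eta(\P\psi-\psi)|&\leq16d\,\mathcal{E}\,,\label{eq:sweep1}\\
  |\E_\eta[S_0\psi(X_1)]|&\leq48\epsilon d\,\mathcal{E}
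     +2\epsilon\,\eta|\P\psi-\psi|\,.\label{eq:sweep2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Gamma_t$ be the law of $(U_t,W_t)$ and $\widetilde\Gamma_t$ the
law of $(U_{t+1},W_t)$. By definition
$\Hel(\Gamma_t,\widetilde\Gamma_t)^2=\alpha_t$. Passing to marginals,
$\Hel(\eta_t,\eta_{t+1})^2\leq\alpha_t$.

\emph{Step 1: symmetric terms.} We claim that if $q(u,w,v)$ is bounded
and symmetric in $u$ and $v$, then
\begin{align}\label{eq:step1}
  \big|\E_\eta\big[q(U_t,W_t,U_{t+1})
   \big(\psi_{t+1}(U_{t+1})-\psi_{t+1}(U_t)\big)\big]\big|
  \leq4|q|_\infty(\alpha_t+\beta_t)\,.
\end{align}
The law of $(U_t,W_t,U_{t+1})$ is $\Gamma_t(du,dw)K_t^*(w,dv)$. Its
squared Hellinger distance from
$\zeta=\widetilde\Gamma_t(du,dw)K_t^*(w,dv)$ is $\alpha_t$. Under
$\zeta$, the variables $u$ and $v$ are conditionally independent and
identically distributed given $w$. The function
$\Phi=q(u,w,v)(\psi_{t+1}(v)-\psi_{t+1}(u))$ is antisymmetric in $u$ and
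$v$, so $\zeta\Phi=0$. Also $\zeta(\Phi^2)\leq2|q|_\infty^2\beta_t$ and
$|\Phi|_\infty\leq2|q|_\infty$. By \eqref{eq:H1}, the left side of
\eqref{eq:step1} is at most
$|q|_\infty(2\sqrt{2\alpha_t\beta_t}+2\alpha_t)$, which proves the
claim.

\emph{Step 2: freezing the law during the sweep.} We claim that for
bounded $f$,
\begin{align}\label{eq:step2}
  \Big|\sum_{t=0}^{d-1}\eta_t\big(f(\psi_t-\psi_{t+1})\big)
   -\eta\big(f(\psi_0-\psi_d)\big)\Big|\leq12d\,|f|_\infty\mathcal{E}\,.
\end{align}
By summation by parts, the expression inside the absolute value equals
\begin{align}\label{eq:parts}
  \sum_{t=1}^{d-1}(\eta_t-\eta_{t-1})\big(f(\psi_t-\psi_d)\big)\,.
\end{align}
Let $p_t$ be the square root of the density of $\eta_t$ with respect to
$\lambda=\eta_0+\dots+\eta_d$, and let $\|\ccdot\|$ be the norm of
$L^2(\lambda)$. Then $\|p_{t+1}-p_t\|\leq\sqrt{\alpha_t}$. The function
$D_t(u,w)=\psi_{t+1}(u)-\psi_{t+1/2}(w)$ satisfies
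$|D_t|_\infty\leq2$, $\widetilde\Gamma_t(D_t^2)=\beta_t$, and
\begin{align*}
  \psi_{t+1}(u)-\psi_t(u)=\int D_t(u,w)K_t(u,dw)\,.
\end{align*}
By Jensen's inequality and \eqref{eq:H2},
\begin{align*}
  \|p_t(\psi_{t+1}-\psi_t)\|\leq\Gamma_t(D_t^2)^{1/2}
  \leq\sqrt{\beta_t}+2\sqrt{\alpha_t}\,.
\end{align*}
Hence $\|p_{t+1}\psi_{t+1}-p_t\psi_t\|\leq\sqrt{\beta_t}+3\sqrt{\alpha_t}$.
Writing $p_t(\psi_t-\psi_d)=(p_t\psi_t-p_d\psi_d)+(p_d-p_t)\psi_d$ and
telescoping, we get
\begin{align*}
  \eta_t\big((\psi_t-\psi_d)^2\big)^{1/2}
  \leq\sum_{i=t}^{d-1}\big(\sqrt{\beta_i}+4\sqrt{\alpha_i}\big)
  \leq5\sqrt{d\,\mathcal{E}}\,.
\end{align*}
By \eqref{eq:H1} with $\zeta=\eta_t$, term $t$ of \eqref{eq:parts} is at
most $|f|_\infty(10\sqrt{\alpha_{t-1}d\,\mathcal{E}}+2\alpha_{t-1})$ in
absolute value. Since $\sum_t\sqrt{\alpha_t}\leq\sqrt{d\,\mathcal{E}}$,
this proves \eqref{eq:step2}.

\emph{Step 3: conclusion.} For bounded $f$,
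\begin{align}\label{eq:cond}
  \E_\eta\big[f(U_t)\big(\psi_{t+1}(U_{t+1})-\psi_{t+1}(U_t)\big)\big]
  =\eta_t\big(f(\psi_t-\psi_{t+1})\big)\,.
\end{align}
Taking $q=1$ in \eqref{eq:step1} and $f=1$ in \eqref{eq:step2} and
\eqref{eq:cond} gives \eqref{eq:sweep1}. Next, by the Markov property
and because $s_t$ has conditional mean zero,
\begin{align*}
  \E_\eta[S_0\psi(X_1)]=\sum_{t=0}^{d-1}
  \E_\eta\big[s_t\big(\psi_{t+1}(U_{t+1})-\psi_{t+1}(U_t)\big)\big]\,.
\end{align*}
Substitute \eqref{eq:score}. By \eqref{eq:step1}, the terms containing
$q_t$ contribute at most $24\epsilon\mathcal{E}$ in absolute value. By
\eqref{eq:cond} and \eqref{eq:step2} with $f=g$, the remaining terms sum
to $-\eta(g(\P\psi-\psi))$ up to an error of at most
$24\epsilon d\,\mathcal{E}$. This gives \eqref{eq:sweep2}.
\end{proof}

Now place the sweep between a fixed past state and a function of a
future state. Define
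\begin{align*}
  \gamma_l=a_{\lfloor l/2\rfloor}+\P^{\lfloor l/2\rfloor}b_{\lceil l/2\rceil}\,.
\end{align*}

\begin{lemma}\label{lem:twoSided}
For all $x\in\X$, $k,l\geq0$ and $|\phi|_\infty\leq1$,
\begin{align*}
  \big|\E_x[S_k\,\phi(X_{k+l+1})]\big|
  \leq48\epsilon d\,\big(a_k+\P^kb_l+\P^k\gamma_l\big)(x)\,.
\end{align*}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:sweep} with $\eta=\P^k(x,\ccdot)$ and
$\psi=\P^l\phi$. In the notation of that lemma,
$\psi_{t+1}(U_{t+1})-\psi_{t+1/2}(W_t)=(M_{t+1}^{l+1}-M_{t+1/2}^{l+1})\phi$,
so $\mathcal{E}\leq(a_k+\P^kb_l)(x)$. Thus \eqref{eq:sweep1} gives
\begin{align*}
  |\P^{k+l+1}\phi-\P^{k+l}\phi|\leq16d\,(a_k+\P^kb_l)
\end{align*}
at every point and for all $k,l$. Applied to the pair
$(\lfloor l/2\rfloor,\lceil l/2\rceil)$, this says that
$|\P^{l+1}\phi-\P^l\phi|\leq16d\,\gamma_l$. Insert this bound in the
last term of \eqref{eq:sweep2}.
\end{proof}

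\subsection{Erasing a window}\label{sec:window}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Fix a point $o$ in the space of records. For $0\leq j<n$ and $l\geq0$,
let $F_{j,l}$ be $F(Z_0,\dots,Z_{n-1})$ with $Z_i$ replaced by $o$
whenever $|i-j|\leq l$. Put $G_{j,l}=F_{j,l}-F_{j,l+1}$. Since $F_{j,n}$
is constant and $S_j$ has mean zero,
\begin{align*}
  \E_\nu[S_jF]=\E_\nu[S_j(F-F_{j,0})]+\sum_{l=0}^{n-1}\E_\nu[S_jG_{j,l}]\,.
\end{align*}
The first term is at most $8\epsilon d$ in absolute value.

The variable $G_{j,l}$ is bounded by $2$ and depends only on the $Z_i$
with $i<j-l$ or $i>j+l$. Let $p=\max(j-l,0)$. The first group of records
is determined by the process up to $X_p$, and the second is generated
starting from $X_{j+l+1}$. If $j+l\geq n-1$, the second group is empty
and $\E_\nu[S_jG_{j,l}]=0$. Otherwise, by the Markov property, the
conditional expectation of $G_{j,l}$ given the process up to $X_{j+l+1}$
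has the form $2\phi(X_{j+l+1})$. Here $|\phi|_\infty\leq1$, and the
function $\phi$ is determined by the process up to $X_p$. Conditioning
on that part of the process and using Lemma~\ref{lem:twoSided} with
$k=j-p$, we find
\begin{align*}
  |\E_\nu[S_jG_{j,l}]|\leq96\epsilon d\,\Big(\nu\P^pa_{j-p}+\nu\P^jb_l
  +\nu\P^ja_{\lfloor l/2\rfloor}
  +\nu\P^{j+\lfloor l/2\rfloor}b_{\lceil l/2\rceil}\Big)\,.
\end{align*}

We sum the four terms over $j+l<n-1$, using \eqref{eq:budget}.
\begin{itemize}
\item In the first term, the indices with $l\leq j$ give distinct pairs
$(p,j-p)$ with $p<n$, and contribute at most $nL$. Those with $l>j$ give
each $\nu a_j$ at most $n$ times, and also contribute at most $nL$.
\item The second term contributes at most $L$ for each value of $j+l$,
hence at most $nL$.
\item The third contributes at most $2L$ for each $j$, hence at most
$2nL$.
\item In the fourth, the two indices add up to $j+l$, and each pair of
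them occurs at most twice. It contributes at most $2nL$.
\end{itemize}
The total is at most $8\epsilon dn+96\epsilon d\cdot7nL$, as claimed.
\end{proof}

\section{Sharpness}\label{sec:sharp}

A bound on the one-step error in total variation cannot replace
Assumption~\ref{a:relative}. Consider the symmetric two-state chains
with flip probabilities $\delta$ and $2\delta$. Their kernels are within
$\delta$ of each other. Yet as $\delta\to0$ their laws of $(X_0,X_k)$,
with $k=\lceil1/\delta\rceil$, stay a fixed distance apart. We now show
that the entropy is needed, that the factor $d$ is needed up to a
logarithm, and that Markovian couplings do not suffice.

\subsection{The entropy}

\begin{proposition}\label{prop:entropy}
For every $N\geq1$ and $\epsilon\in(0,1]$ there are chains as in
Corollary~\ref{cor:rev} on $\{0,1\}^N$, with $\mu=\mu_\epsilon$ uniform,
such that every stationary coupling satisfies
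$\PP(X_0\neq X_0^\epsilon)\geq\min(\frac12,\frac{\epsilon N}{160})$.
\end{proposition}

Since $H(\mu)=N\log2$, the order of the stationary bound in
Corollary~\ref{cor:rev} is optimal. By the limiting argument in the
proof of Theorem~\ref{thm:stat}, so is the dependence on $\ell$ in
Theorem~\ref{thm:start}.

\begin{proof}
We choose integers $8=T_1<T_2<\dots<T_N$ below, with
$T_{j+1}\geq32T_j$. In one step $Q$ flips coordinate $j$, and no other,
with probability $1/T_j$. It holds with the remaining probability. The
kernel $Q_\epsilon$ uses the flip probabilities $e^{-\epsilon}/T_j$.
Since $\sum_j1/T_j\leq\frac14$, the holding probabilities also agree up
to a factor $e^\epsilon$.

Fix $j$. Let $\xi_t$ be the indicator that $X_t$ and $X_{t+T_j}$ differ
in coordinate $j$, and define $\xi_t^\epsilon$ likewise. With $T=T_j$,
\begin{align*}
  \delta_j:=\E(\xi_t-\xi_t^\epsilon)
  &=\tfrac12\Big[\big(1-\tfrac{2e^{-\epsilon}}T\big)^T-\big(1-\tfrac2T\big)^T\Big]\\
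  &\geq(1-e^{-\epsilon})\big(1-\tfrac2T\big)^{T-1}\geq\frac\epsilon{20}\,.
\end{align*}
In either chain, coordinate $j$ is by itself an ergodic two-state chain
whose law depends only on $T_j$ and $\epsilon$. So we can choose $n_j$
such that $\bar\xi=n_j^{-1}\sum_{t<n_j}(\xi_t-\xi_t^\epsilon)$ satisfies
$\E|\bar\xi-\delta_j|\leq\delta_j/8$ under every coupling. Then set
$T_{j+1}=32(n_j+T_j)$.

Take a stationary coupling and let $\eta=\PP(X_0\neq X_0^\epsilon)$. Let
$J_t$ be the highest coordinate in which $X_t$ and $X_t^\epsilon$
differ, with $J_t=0$ if they agree. Let $B$ be the event that
$J_t\leq j$ for all $0\leq t\leq n_j+T_j$. During this period each chain
flips a coordinate above $j$ with probability at most
$2(n_j+T_j)/T_{j+1}=\frac1{16}$. Hence $\PP(B)\geq\frac78-\eta$. On $B$
we have $|\xi_t-\xi_t^\epsilon|\leq\one_{\{J_t=j\}}+\one_{\{J_{t+T_j}=j\}}$
for $0\leq t<n_j$. By stationarity,
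\begin{align*}
  2\PP(J_0=j)\geq\E[\bar\xi\,\one_B]
  \geq\delta_j\big(\PP(B)-\tfrac18\big)
  \geq\delta_j\big(\tfrac34-\eta\big)\,.
\end{align*}
If $\eta\leq\frac12$, then $\PP(J_0=j)\geq\epsilon/160$. Summing over
$j$ finishes the proof.
\end{proof}

\subsection{The length of the scan}

\begin{proposition}\label{prop:scan}
Let $d\geq200$ be a multiple of $100$. There are samplers on $2d$ states
which satisfy Assumptions~\ref{a:moves} and \ref{a:relative} with $d$
moves and $\epsilon=200/d$, such that every stationary coupling
satisfies $\PP(X_0\neq X_0^\epsilon)\geq\frac25$.
\end{proposition}

So the factor $d$ in $C\epsilon d(1+H(\mu))$ cannot be replaced by
$o(d/\log d)$.

\begin{proof}
Let $\mu$ be uniform on $\Z_d\times\{0,1\}$. From the state $(i,y)$,
move $t$ sets $w=i-ty$, draws a fair bit $y'$, and goes to
$(w+ty',y')$. Take $r_t=\rho$, where $\rho(i,y)=1+(2y-1)\,100/d$. This
changes the probability of $y'=1$ to $\frac12+50/d$.

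In both samplers, $W_t-W_{t+1}$ is the bit drawn at move $t$, and
$W_{nd}$ is the first coordinate of $X_n$. Take $n=d/100$. Then
$W_0-W_{nd}$ is a binomial variable with $d^2/100$ trials, reduced
modulo $d$. The means of the two binomials differ by $d/2$, and their
standard deviations are at most $d/20$. By Chebyshev's inequality, each
lies at distance less than $d/4$ from its mean with probability at least
$\frac{24}{25}$. So the two laws of $(X_0,X_n)$ differ by at least
$\frac{23}{25}$ in total variation. Under a stationary coupling this
distance is at most $2\PP(X_0\neq X_0^\epsilon)$.
\end{proof}

In this example $(W_t)$ is itself a nonreversible walk on $\Z_d$. Its
transition probabilities change by factors within $e^{\pm200/d}$ and its
invariant measure does not change. The same computation therefore shows
that \eqref{eq:headline} fails without reversibility.

\subsection{Markovian couplings}

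Call a coupling \emph{adapted} if each chain is Markov, with its own
kernel, with respect to the joint filtration. The coupling of \cite{JM}
and the transition couplings of \cite{OMN} are adapted.

\begin{proposition}\label{prop:adapted}
On the cycle $\Z_N$, $N\geq3$, let $Q$ move to each neighbor with
probability $\frac14$, let $Q_\epsilon$ do so with probability
$\frac14e^{-\epsilon}$, and let both hold otherwise. Put
$\delta=\frac12(1-e^{-\epsilon})$. Every adapted coupling satisfies
\begin{align*}
  \liminf_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\PP(X_k\neq X_k^\epsilon)
  \geq\frac{\delta(N-1)}{4+\delta(N-1)}\,.
\end{align*}
\end{proposition}

For $\epsilon=N^{-1/2}$ the right side tends to one as $N\to\infty$.
Corollary~\ref{cor:rev} applies to the same pair of chains and gives a
coupling with disagreement probability $O(N^{-1/2}\log N)$.

\begin{proof}
Let $D_k\in\{0,\dots,N-1\}$ represent $X_k-X_k^\epsilon$, and let
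$V(x)=x(N-x)$. Given the joint past, the integer difference $\Delta$ of
the next two steps has mean zero and $|\Delta|\leq2$. Since $V\leq0$
outside $(0,N)$, we have $V(D_{k+1})\geq V(D_k+\Delta)$. So the
conditional drift of $V(D_k)$ is at least $-4$. When $D_k=0$, the chains
separate with probability at least
$\|Q(x,\ccdot)-Q_\epsilon(x,\ccdot)\|_{TV}=\delta$, and the drift is at
least $\delta(N-1)$. Writing $\eta_n$ for the average in the statement
and summing the drifts,
\begin{align*}
  \frac{N^2}{4n}\geq(1-\eta_n)\,\delta(N-1)-4\eta_n\,.
\end{align*}
Now let $n\to\infty$.
\end{proof}

\section{Application to MCMC with an approximate target}\label{sec:mcmc}

Suppose an unnormalized target density $\pi>0$ is replaced by
$\pi_\epsilon=\rho\pi$, where $|\log\rho|\leq\epsilon$.

For a Gibbs update, let $w$ record which block is updated and the values
outside that block, and take $r_i(u,w)=\rho(u)$. Then \eqref{eq:tilt} is
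the Gibbs update for $\pi_\epsilon$. A random scan has $d=1$, and a
systematic scan has $d$ equal to the number of blocks. For a system of
$N$ binary spins, Theorem~\ref{thm:stat} gives the bound $C\epsilon N$
for the random scan and $C\epsilon N^2$ for the single-site systematic
scan. These hold for arbitrary interactions, including those for which
the mixing time is exponential in $N$. An inverse polynomial accuracy in
the log density therefore suffices where $\epsilon\tau$ and
$\epsilon\sqrt\tau$ would both call for an exponentially small one.

The Gaussian process example in \cite[Section~5]{JM} is a two-block
Gibbs sampler on an $M\times M$ grid of parameter values. Its
approximation is the Gibbs sampler for a low-rank likelihood. If the two
log likelihoods differ on the grid by at most $\epsilon$, up to an
additive constant, the stationary samplers can be coupled to disagree
with probability at most $C\epsilon(1+\log M)$. No Doeblin constant has
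to be computed.

For Metropolis updates with a symmetric proposal, let $Q$ and
$Q_\epsilon$ be the lazy versions, which propose a move with probability
$\frac12$. Then $Q_\epsilon(x,dy)=r(x,y)Q(x,dy)/\rho(x)$, where
\begin{align*}
  r(x,y)=\frac{\min(\pi_\epsilon(x),\pi_\epsilon(y))}{\min(\pi(x),\pi(y))}
  \quad(x\neq y)\,,\qquad
  r(x,x)=\rho(x)\frac{Q_\epsilon(x,\{x\})}{Q(x,\{x\})}\,.
\end{align*}
The two probabilities of leaving $x$ are at most $\frac12$ and agree up
to a factor $e^{2\epsilon}$. The holding probabilities therefore agree
up to the same factor, and $|\log r|\leq3\epsilon$. Since $r$ is
symmetric, two consecutive lazy updates form a move satisfying
Assumption~\ref{a:relative} with $3\epsilon$ in place of $\epsilon$. Its
normalizing function is $\rho$, whatever the proposal, so such moves can
be combined with one another and with Gibbs updates in a single scan.

Finally, Theorem~\ref{thm:stat} applies to chains which are not
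uniformly ergodic. Consider data augmentation on $\R^p$ for a
nondegenerate Gaussian joint law of $(u,w)$, so that $d=1$. In suitable
coordinates the chain consists of $p$ independent autoregressions with
coefficients $\lambda_i\in[0,1)$, and its relaxation time is
$\tau=1/(1-\max_i\lambda_i)$. Here
\begin{align*}
  I_1=-\frac12\sum_{i=1}^p\log(1-\lambda_i^2)\leq\frac p2\log\tau\,.
\end{align*}
Take any joint density within a factor $e^{\pm\epsilon}$ of the Gaussian
one. The two stationary samplers can then be coupled to be exactly
equal, at each time, with probability at least
$1-C\epsilon(1+p\log\tau)$.

\appendix

\section{Proofs of the entropy statements}\label{sec:app}

We start with two telescoping bounds. Let $\KL(\eta|\mu)<\infty$, and
let $\Gamma=\eta(du)K_i(u,dw)$ and
$\widetilde\Gamma=(\eta K_i)(dw)K_i^*(w,du)$. Compute the relative
entropy of $\Gamma$ with respect to $\mu(du)K_i(u,dw)$ by the chain
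rule, once conditioning on $u$ and once on $w$. By
Assumption~\ref{a:moves} this gives
\begin{align*}
  \KL(\eta|\mu)=\KL(\eta K_i|\mu K_i)+\KL(\Gamma|\widetilde\Gamma)\,.
\end{align*}
The first term on the right is at least $\KL(\eta P_i|\mu)$, and the
second is at least $\alpha_i(\eta)$. Hence
\begin{align}\label{eq:dissipation}
  \alpha_i(\eta)\leq\KL(\eta|\mu)-\KL(\eta P_i|\mu)\,.
\end{align}
Summing over the moves, for every $\eta$,
\begin{align}\label{eq:forward}
  \sum_{k\geq0}a(\eta\P^k)\leq\KL(\eta|\mu)\,.
\end{align}

Next, let $M_0,\dots,M_T$ be a martingale of random probability measures
on $\X$ with $\E\KL(M_T|\mu)<\infty$. The martingale property gives
\begin{align*}
  \E\KL(M_{i+1}|\mu)=\E\KL(M_i|\mu)+\E\KL(M_{i+1}|M_i)\,.
\end{align*}
By Pinsker's inequality,
\begin{align}\label{eq:backward}
  \sum_{i<T}\E\|M_{i+1}-M_i\|_1^2\leq2\,\E\KL(M_T|\mu)\,.
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
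The process $M^N_t$, indexed by $t=0,\frac12,1,\dots,Nd$, is a
martingale. By the Markov property, the second sum in \eqref{eq:budget}
with $j=N-1$ equals
\begin{align*}
  B_N=\E_\nu\sum_{t=0}^{Nd-1}\big\|M^N_{t+1}-M^N_{t+1/2}\big\|_1^2\,.
\end{align*}
Each summand is at most $4$, so $B_N\leq4md$ when $N\leq m$. Note also
that $a(\eta)\leq2d$ for every $\eta$.

For (ii), bound the first $m$ terms of $\sum_ka_k(x)$ by $2d$ each, and
apply \eqref{eq:forward} to $\P^m(x,\ccdot)$. Integrating against $\mu$
gives $\sum_k\mu a_k\leq2md+I_m$. For $N>m$, bound the last $md$ terms
of $B_N$ by $4$ each. Apply \eqref{eq:backward} to the martingale
stopped at time $(N-m)d$, where its value is $\P^m(X_{N-m},\ccdot)$.
This gives $B_N\leq4md+2I_m$.

For (i), write $\P^m=\frac14A+\frac34R$ with $R$ a Markov kernel. For
every $\eta$ we have $\eta A\leq e^\ell\mu$, so
$\KL(\eta A|\mu)\leq\ell$. The quantity
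$\Sigma_N=\sup_\eta\sum_{k<N}a(\eta\P^k)$ is finite. Since $a$ is
convex, \eqref{eq:forward} gives
\begin{align*}
  \Sigma_N\leq2md+\tfrac14\ell+\tfrac34\Sigma_N\,.
\end{align*}
Thus $\Sigma_N\leq8md+\ell$ for all $N$, and $\sum_ka_k(x)\leq8md+\ell$
for all $x$.

For $N>m$ and $t\leq(N-m)d$ we have
$M^N_t=\frac14M_t^{N-m}A+\frac34M_t^{N-m}R$. Use the convexity of
$\|\ccdot\|_1^2$, apply \eqref{eq:backward} to the martingale
$M_t^{N-m}A$, and recall that $R$ does not increase $\|\ccdot\|_1$.
Bounding the last $md$ terms of $B_N$ by $4$ each, we obtain
\begin{align*}
  B_N\leq4md+\tfrac12\ell+\tfrac34B_{N-m}\,.
\end{align*}
Hence $B_N\leq16md+2\ell$, by induction on $N$ if $m\geq1$ and by
rearranging if $m=0$.
\end{proof}

\end{document}
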